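# Learning Cycles from Observation: A Verma–Pearl Theorem for Discrete Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal learning asks how much of a causal structure can be recovered from data. For acyclic structures the answer is classical: generic observational data determine the graph up to reversals of covered edges. For cyclic structures, the known equivalence theorems generally leave even the direction of a cycle undetermined. We show that the classical answer extends to feedback among finite-valued variables. Our models have independent noise and a unique solution under every intervention, and no parametric form is assumed. First, we prove that no such model can reproduce the distribution of a generic cycle by running it backwards. Second, when no two variables influence each other at the same configuration, as always holds for binary variables, we prove that generic data determine the causal graph at every configuration up to reversals of covered edges. This is sharp. It identifies every chordless cycle together with its direction, and it identifies all interventional distributions when no edge is covered. Lastly, we prove that a score which fits each mechanism separately learns this structure consistently.

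## 1 Introduction

### 1.1 Motivation for Learning Cycles

A learner that misses a cycle, or reverses it, can fit observational data perfectly and still mispredict interventions. Everett and Fischer (2020) argued that such errors may be hard to avoid. They studied distributions that equal the product of their own conditionals around a cycle. They showed that two such variables are independent, and that the product can always be rewritten around the reversed cycle. They concluded that a cycle may go unnoticed, that its direction may be unrecoverable, and that methods built on independent mechanisms are likely to fail. General graphs, with overlapping cycles and variables outside the cycles, were left open.

We take up these questions for general graphs. Starting from a causal model instead of a factorization, we find that all three difficulties generically disappear for a broad family of finite-valued models.

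### 1.2 Cycles in Statistical Learning

Two directed acyclic graphs (DAGs) imply the same conditional independences exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990). Equivalently, they are connected by reversals of covered edges (Chickering, 1995). Almost every discrete Bayesian network reveals this equivalence class (Meek, 1995), and the BIC score recovers it (Haughton, 1988; Chickering, 2002).

Pearl and Dechter (1996) extended d-separation to discrete feedback models. Neal (2000) showed that an additional solvability assumption is needed, and Forré and Mooij (2017) supplied one. Richardson (1997) characterized the resulting Markov equivalence; see also Claassen and Mooij (2023). This equivalence is coarse. A directed cycle is equivalent to its reverse, a directed triangle is equivalent to a complete DAG, and equivalent graphs can have different adjacencies.

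### 1.3 Cycles in Causal Learning

Finer results restrict the form of the equations. Cycles can still be reversed in linear Gaussian models (Ghassami et al., 2020; Johnson and Semnani, 2025) and in linear non-Gaussian models (Lacerda et al., 2008; Drton et al., 2025). Positive results are available for stable linear models with disjoint cycles (Lacerda et al., 2008) and for two continuous variables with additive noise (Mooij et al., 2011).

We work with the simple structural causal models of Bongers et al. (2021), with finite-valued variables and independent noise. Their distributions are known to be products of one kernel per variable (Forré and Mooij, 2017; Ferradini et al., 2025). The kernels are interventional probabilities, and in general they differ from the conditionals used by Everett and Fischer. A product of positive kernels around a cycle can nevertheless be reversed by their telescoping argument, using stationary marginals. The question is whether the reversed kernels belong to any causal model.

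Poole and Crowley (2013) observed that independent noise severely restricts discrete cyclic equations. We turn that restriction into a source of information. Reversing an edge forces the new mechanism to have a certain kind of free parameter, and unique solvability forbids such parameters all the way around a cycle.

## 2 Results

**Models.** Let $V$ be a finite set of variables, each with a finite set $\mathcal X_v$ of at least two values. A *configuration* assigns a value to every variable. A *response function* for $v$ maps the values of the other variables to $\mathcal X_v$ (Balke and Pearl, 1994). A *model* draws response functions $F_v$ independently and solves

$$X_v=F_v(X_{V\setminus v}),\qquad v\in V.$$

An intervention replaces some of the $F_v$ by constants. A model is *well-posed* if, almost surely, it has exactly one solution under every intervention, including the empty one.

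The *mechanism* of $v$ is the kernel $k_v(x)=P(F_v(x_{V\setminus v})=x_v)$. In a well-posed model, $x$ is the solution exactly when it satisfies every equation, so

$$p(x_{V\setminus I}\mid \mathrm{do}(x_I))=\prod_{v\notin I}k_v(x).\tag{1}$$

**Classes.** A *class* $\mathcal F=(\mathcal F_v)_{v\in V}$ consists of sets of response functions, each containing all constants, such that every choice of one function per variable has exactly one solution. The class of a well-posed model is obtained by adding the constants to the supports of the $F_v$. Thus the well-posed models form a finite union of products of simplices, one for each class. Here are three examples.

- On a DAG, take all functions of the parents.
- On any graph, take the constants and the functions $\sum_{u\to v}b_{uv}x_u+e$ modulo a prime, with $e$ arbitrary. The coefficients are fixed and nonzero, and all principal minors of $I-B$ must be nonzero. Such coefficients exist for every large prime.
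- On three bits, take the constants and $x_1=\neg x_2\wedge x_3$, $x_2=\neg x_3\wedge x_1$, $x_3=\neg x_1\wedge x_2$ (Baumeler and Wolf, 2016).

**Generic models.** Let $L_v$ be the affine hull of the functions $x\mapsto\mathbf 1[f(x_{V\setminus v})=x_v]$ for $f\in\mathcal F_v$. Let $L_v^+$ be its strictly positive members, and put

$$\mathcal P(\mathcal F)=\Big\{\prod_v k_v : k_v\in L_v^+\Big\}.$$

Write $\mathcal F\preceq\mathcal F'$ if $\mathcal P(\mathcal F)\subseteq\mathcal P(\mathcal F')$. The classes are *equivalent* if these sets are equal.

A model with class $\mathcal F$ and distribution $p$ is *generic* if every member of every $\mathcal F_v$ has positive probability, and $p\in\mathcal P(\mathcal F')$ implies $\mathcal F\preceq\mathcal F'$ for every class $\mathcal F'$. This plays the role of faithfulness. **In every class, Lebesgue-almost every model is generic** (Lemma 3).

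**Local graphs.** The *$u$-line* through a configuration $x$ consists of the configurations that agree with $x$ outside $u$. The *local graph* $G(x)$ has an edge $u\to v$, for $u\ne v$, if some member of $L_v$ is nonconstant on this line. In words, varying $u$ alone can change whether a response function returns $x_v$. Similar graphs are used for Boolean networks (Shih and Dong, 2005).

The usual causal graph is the union of the local graphs. In the first two examples every local graph equals the causal graph. In the third, $G(0,0,0)$ is a directed triangle.

A model or class is *one-way* if no local graph has a two-cycle. This holds whenever the causal graph has no two-cycle. It also holds for every well-posed binary model: a local two-cycle would compose two bijections of $\{0,1\}$, giving zero or two solutions.

Primes will mark objects belonging to a second model or class on the same variables.

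**Theorem 1.** *Let $M$ be generic, and let $M'$ be any well-posed model with the same observational distribution. For every configuration $x$, variables adjacent in $G(x)$ are adjacent in $G'(x)$, and every directed cycle of $G(x)$ has an edge that appears with the same direction in $G'(x)$.*

*In particular, if the graph of $M$ is a directed cycle of length at least three, no well-posed model on the reversed cycle has the same distribution.*

Appendix A contains the full proof.

*Proof Sketch.* Genericity gives $\mathcal F\preceq\mathcal F'$. We compare the tangent spaces of the two families at product distributions in which one value is rare. If $u\to v$ is missing from $G'(x)$, the comparison yields a perturbation of the mechanism of $u$ that acts only when $v$ takes the value $x_v$. Such perturbations around a whole cycle would change the total probability, which must remain one. ∎

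Genericity is needed here. A linear cycle modulo a prime with purely additive noise can be solved backwards.

To say exactly what the data determine, we need some graph terminology. A graph is *oriented* if it has no two-cycle. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. A *v-structure* is $u\to v\leftarrow w$ with $u,w$ nonadjacent. A *chordless cycle* is an induced subgraph that is a directed cycle. A *capped triangle* is a directed triangle together with a common child of its three vertices.

**Theorem 2.** *Two oriented graphs are connected by a sequence of covered edge reversals if and only if they have the same adjacencies, v-structures, chordless cycles (with their directions), and capped triangles.*

For DAGs this is Chickering's theorem. We follow his strategy of finding a covered edge on which the graphs disagree, although there is no topological order to guide the choice.

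*Proof.* A covered edge $u\to v$ lies in no v-structure, since every other parent of $v$ is adjacent to $u$. It lies in no chordless cycle, since the predecessor of $u$ would be a second parent of $v$. It does not join a directed triangle to its cap, since the successor of $u$ would be a parent of $v$ but not of $u$. After reversal the edge is again covered. Hence covered reversals preserve all four features.

Conversely, let $G\ne H$ have the same features. Call an edge *fixed* if it has the same direction in both graphs, and let $\Delta$ be the remaining edges of $G$. In either graph, all edges of v-structures, chordless cycles and capped triangles are fixed. By induction on $|\Delta|$, it suffices to find a covered edge in $\Delta$. We use the following rule.

> (R) If $r\to s$ is fixed and $s,t$ are joined by an edge that is not fixed, then $r\to t$ in the graph containing $s\to t$.

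Indeed, $r$ and $t$ are adjacent, or the other graph would have the v-structure $r\to s\leftarrow t$. The direction $t\to r$ would put $s\to t$ in a directed triangle.

First, $\Delta$ is acyclic. Otherwise take a shortest directed cycle in $\Delta$. It has a chord, and by minimality all its chords are fixed. Choose a chord $r\to s$ for which the path from $s$ to $r$ along the cycle is shortest. Rule (R) gives $r\to t$ in $G$ for the successor $t$ of $s$. This is either half of a two-cycle or a chord with a shorter path, a contradiction.

Call a vertex a *source* if it has an outgoing edge in $\Delta$ and no incoming one. Choose a source $u$ with the most parents in $G$, and put $P=\mathrm{pa}_G(u)$. The edges from $P$ to $u$ are fixed.

The vertices of $N=\{t:u\to t\in\Delta\}$ all point to $u$ in $H$. They are therefore pairwise adjacent and contain no directed triangle. So some $v\in N$ points in $G$ to every other member of $N$. By (R), $P\subseteq\mathrm{pa}_G(v)$.

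Suppose $u\to v$ is not covered, so that $v$ has a parent $s\notin P\cup\{u\}$ in $G$. Then $s$ is adjacent to $u$, so $u\to s$ in $G$. This edge is fixed, because $s\notin N$ by the choice of $v$. It follows that $s\to v\in\Delta$, since otherwise $u,s,v$ would form a directed triangle in $H$.

Every $r\in P$ is a parent of $v$ in $G$, hence adjacent to $s$. If $s\to r$ in either graph, then $r,u,s$ form a directed triangle in both, capped by $v$ only in $G$. Thus all of $P\cup\{u\}$ points to $s$ through fixed edges.

This property passes from $s$ to any $t$ with $t\to s\in\Delta$. By (R), all of $P\cup\{u\}$ points to $t$ in $H$. The edge $u\to t$ is fixed because $u$ is a source. For $r\in P$, an edge $t\to r$ in $G$ would be a member of $\Delta$ in the directed triangle $r,u,t$, so $r\to t$ is fixed too.

Following $\Delta$ backwards from $s$, we reach a source with more than $|P|$ parents. This contradicts the choice of $u$. ∎

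Our main result is that covered reversals account for all of the ambiguity.

**Theorem 3.** *Let $M$ and $M'$ be generic one-way models with the same observational distribution.*

*(a) For every configuration $x$, the graphs $G(x)$ and $G'(x)$ are connected by covered edge reversals.*

*(b) If the edges at $v$ agree in $G(x)$ and $G'(x)$ for every $x$, then $k_v=k'_v$. In particular, if no local graph of $M$ has a covered edge, the models have the same causal graph and the same interventional distributions.*

*Conversely:*

*(c) If an oriented graph $H$ is obtained from an oriented graph $G$ by reversing a covered edge, there are generic models with the same observational distribution whose local graphs are everywhere $G$ and everywhere $H$, respectively.*

Appendix B contains the full proof.

*Proof Sketch.* We show that the four features in Theorem 2 are preserved. Theorem 1 handles adjacencies and rules out reversing a whole cycle. For partial reversals we use second derivatives, which place certain products of tangent vectors back in the tangent space. We then make every coordinate of $x$ rare. In this limit, the decomposition of a tangent vector into mechanisms respects supports, and the products force specific edges to exist. ∎

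A shortest directed cycle is chordless. Hence a generic one-way model with a cycle in some local graph never shares its distribution with a generic acyclic model. A complete DAG can reproduce the distribution, but only at nongeneric parameters.

Finally, the structure can be learned by fitting each mechanism separately. Given observations $X^{(1)},\dots,X^{(n)}$, define

$$\mathrm{BIC}(\mathcal F')=\sum_{v}\Big(\sup_{k\in L_v'^{+}}\sum_{i=1}^n\log k(X^{(i)})-\frac{\dim L'_v}{2}\log n\Big).$$

Each term is a concave maximization for one variable, with no normalizing constant.

**Theorem 4.** *Let the observations be i.i.d. from a generic model with class $\mathcal F$. Maximize BIC over any collection of classes containing $\mathcal F$. With probability tending to one, every maximizer is equivalent to $\mathcal F$.*

*If the collection consists of one-way classes, the selected local graphs are then correct up to covered edge reversals. If, in addition, no true local graph has a covered edge, substituting the fitted mechanisms into (1) consistently estimates every interventional distribution.*

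The proof is in Appendix C.

## 3 Future Work

Theorem 3(a) fails without the one-way assumption. Let $X=(X_1,X_2)$, let $Y$ respond arbitrarily to $X_1$, and let $X_2$ respond arbitrarily to $X_1$ and $Y$. This class has a local two-cycle, but it produces every positive distribution, just as $X\to Y$ does. It remains open which local two-cycles can be detected.

We have also assumed that there are no hidden confounders. Finally, Theorem 4 is a consistency result. The collection of classes is finite but very large, and we give neither an efficient search procedure nor a sample bound.

## 4 Conclusion

A cyclic factorization can always be reversed, but a generic finite causal cycle cannot. The requirement that every intervention have a definite outcome constrains the mechanisms, and observational data reveal those constraints. For one-way models, the remaining ambiguity is the same as for DAGs: covered edges may be reversed. Chordless cycles and their directions are identified, and they can be learned with a score that treats mechanisms separately.

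## References

A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.

Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, 18, 2016.

S. Bongers, P. Forré, J. Peters, and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49, 2021.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

T. Claassen and J. M. Mooij. Establishing Markov equivalence in cyclic directed graphs. arXiv:2309.03092, 2023.

M. Drton, M. Garrote-López, N. Nikov, E. Robeva, and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.

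K. Everett and I. Fischer. Cycles in causal learning. arXiv:2007.12335, 2020.

C. Ferradini, V. Gitton, and V. Vilasini. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171, 2025.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16, 1988.

J. Johnson and P. Semnani. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

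C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

J. M. Mooij, D. Janzing, T. Heskes, and B. Schölkopf. On causal discovery with cyclic additive noise models. *NeurIPS*, 2011.

R. M. Neal. On deducing conditional independence from d-separation in causal graphs with feedback. *JAIR*, 12, 2000.

J. Pearl and R. Dechter. Identifying independencies in causal graphs with feedback. *UAI*, 1996.

D. Poole and M. Crowley. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. *IJCAI*, 2013.

T. Richardson. A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 17, 1997.

M.-H. Shih and J.-L. Dong. A combinatorial analogue of the Jacobian problem in automata networks. *Advances in Applied Mathematics*, 34, 2005.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

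## A Proof of Theorem 1

Write $L=\prod_vL_v$, $L^+=\prod_vL_v^+$ and $\Pi(k)=\prod_vk_v$. Since $\mathcal F_v$ contains the constants, $L_v$ contains every distribution $c_v$ on $\mathcal X_v$, viewed as a function of the configuration. Let $A_v=L_v-L_v$ be the linear space of perturbations of the mechanism. Then $u\to v$ is in $G(x)$ exactly when some member of $A_v$ is nonconstant on the $u$-line through $x$.

Once $x$ is fixed, $y$ denotes a varying configuration, and $[S]=\{y:y_S=x_S\}$. A function is *supported on* a set if it vanishes outside it.

**Lemma 1.** *Let $U\subseteq V$ be nonempty and fix $y_{V\setminus U}$. For $k_v\in L_v$ and $\alpha_v\in A_v$,*

$$\sum_{y_U}\prod_{v\in U}k_v(y)=1,\qquad \sum_{y_U}\prod_{v\in U}\alpha_v(y)=0.$$

*Proof.* For indicators of response functions, the first sum counts solutions under the intervention $y_{V\setminus U}$, so it equals one. It is affine in each $k_v$, so the identity extends to the affine hulls. For the second, write each $\alpha_v$ as a difference of two members of $L_v$ and expand. ∎

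**Lemma 2.** *For a positive distribution $p$, the function $E_p\log k_v$ has a unique maximizer $\hat k_v(p)$ in $L_v^+$, which is real analytic in $p$. If $p=\Pi(k)$ with $k\in L^+$, then $\hat k(p)=k$.*

*Proof.* The set $L_v^+$ is nonempty, bounded, convex and open in $L_v$. The objective has negative definite Hessian and tends to $-\infty$ at the boundary. This gives a unique maximizer, and the implicit function theorem gives analyticity.

By Lemma 1, $\Pi(\hat k)$ is a distribution. If $p=\Pi(k)$, Gibbs' inequality gives

$$\sum_vE_p\log\hat k_v\le E_p\log p=\sum_vE_p\log k_v.$$

Each term on the left is at least the corresponding term on the right. So they are equal, and uniqueness gives $\hat k_v=k_v$. ∎

In particular, if a well-posed model has a positive product distribution $\prod_v c_v$, then $k_v=c_v$ for every $v$. No effect of an intervention can hide behind such a distribution.

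**Lemma 3.** *Either $\mathcal F\preceq\mathcal F'$, or $\{k\in L^+:\Pi(k)\in\mathcal P(\mathcal F')\}$ has measure zero in $L$. Consequently almost every model in $\mathcal F$ is generic.*

*Proof.* By Lemma 2, this is the zero set of the analytic map $k\mapsto\Pi(\hat k'(\Pi(k)))-\Pi(k)$ on the connected open set $L^+$. It is therefore all of $L^+$ or a null set.

The map from probabilities of response functions to mechanisms is affine, and its image affinely spans $L$. Preimages of null sets are therefore null. Almost every choice of probabilities has full support, which gives positive mechanisms, and there are finitely many classes $\mathcal F'$. ∎

**Lemma 4.** *Let $c=\prod_sc_s$ be a positive product distribution. The spaces $A_s/c_s$ are pairwise orthogonal in $L^2(c)$. Let $T_c$ be their sum, and write $\xi_s$ and $\xi'_s$ for the components of $\xi$ in $T_c$ and $T'_c$. If $\mathcal F\preceq\mathcal F'$, then $T_c\subseteq T'_c$, and for all $\xi,\zeta\in A_v/c_v$,*

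$$\xi\zeta-\sum_s\xi'_s\zeta'_s\in T'_c.\tag{2}$$

*Proof.* Orthogonality follows from Lemma 1 with $|U|=2$.

For small $\lambda,\mu$, the distribution $c\,(1+\lambda\xi+\mu\zeta)$ lies in $\mathcal P(\mathcal F)$, hence in $\mathcal P(\mathcal F')$. Lemma 2 gives analytic kernels $k'_s(\lambda,\mu)\in L'_s$ with $k'_s(0,0)=c_s$ and

$$\log(1+\lambda\xi+\mu\zeta)=\sum_s\log(k'_s/c_s).$$

All derivatives of $k'_s$ lie in $A'_s$. First derivatives at the origin show that $\xi,\zeta\in T'_c$, with $\xi'_s=\partial_\lambda k'_s/c_s$ and $\zeta'_s=\partial_\mu k'_s/c_s$. The mixed derivative gives

$$-\xi\zeta=\sum_s\partial_\lambda\partial_\mu k'_s/c_s-\sum_s\xi'_s\zeta'_s,$$

which proves (2). ∎

Call $v\to u$ *free* at $x$ in a class if $A_u$ contains a function that is supported on $[v]$ and nonzero at $x$. A free edge belongs to $G(x)$.

**Lemma 5.** *If $\mathcal F\preceq\mathcal F'$ and $u\to v$ is in $G(x)$ but not in $G'(x)$, then $v\to u$ is free at $x$ in $\mathcal F'$.*

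*Proof.* Let $\ell$ be the $u$-line through $x$. Choose $\beta\in A_v$ nonconstant on $\ell$, with $|\beta|\le1$. Choose a positive distribution $c_u$ such that $D(\beta)\ne0$, where

$$D(g)=g(x)-\sum_{y\in\ell}c_u(y_u)g(y).$$

Set $c_v(x_v)=\epsilon$, and set $c_r(x_r)=1-\delta$ for $r\ne u,v$, where $0<\delta\le1/2$. Spread the remaining mass uniformly.

The function $\xi=\epsilon\beta/c_v$ equals $\beta$ on $[v]$, and its squared norm is at most $\epsilon+O(\epsilon^2)$. By Lemma 4 and orthogonality, for small $\epsilon$,

$$c(y)\,\xi'_s(y)^2\le2\epsilon\qquad\text{for all }s,y.\tag{3}$$

We evaluate the terms of $D(\beta)=\sum_sD(\xi'_s)$. The function $\xi'_v$ is constant on $\ell$, since $u\to v\notin G'(x)$. Thus $D(\xi'_v)=0$. Each $\xi'_s$ has $c_s$-average zero on every $s$-line, so $D(\xi'_u)=\xi'_u(x)$.

Now let $r\ne u,v$ and $y\in\ell$. The other points of the $r$-line through $y$ have mass at least a constant times $\epsilon\delta$. By (3), $\xi'_r=O(\delta^{-1/2})$ there. Their total $c_r$-weight is $\delta$ and the average on the line is zero, so $\xi'_r(y)=O(\delta^{1/2})$. Therefore

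$$\xi'_u(x)=D(\beta)+O(\delta^{1/2}),$$

uniformly in small $\epsilon$.

Fix $\delta$ so that $|\xi'_u(x)|\ge|D(\beta)|/2$, and let $\epsilon\to0$. By (3), $\xi'_u$ stays bounded on $[v]$ and tends to zero elsewhere. A subsequential limit of $c_u\xi'_u\in A'_u$ is the required function. ∎

**Lemma 6.** *In any class, the edges that are free at $x$ contain no directed cycle.*

*Proof.* Suppose they contain a cycle with vertex set $C$. For each $u\in C$, choose $\alpha_u\in A_u$ witnessing that the edge into $u$ is free. Fix the variables outside $C$ at $x$, and sum $\prod_{u\in C}\alpha_u$ over $y_C$. The support conditions eliminate every term except $y=x$, which is nonzero. This contradicts Lemma 1. ∎

*Proof of Theorem 1.* The common distribution is positive. By (1) the mechanisms of $M'$ are positive, so the distribution lies in $\mathcal P(\mathcal F')$. Genericity gives $\mathcal F\preceq\mathcal F'$.

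Lemma 5 proves the claim about adjacency. If no edge of a directed cycle of $G(x)$ belonged to $G'(x)$, Lemma 5 would make the entire reversed cycle free in $\mathcal F'$, contradicting Lemma 6.

Finally, suppose the graph of $M$ is a directed cycle. For each $v$, let $x_v$ be a value taken by a nonconstant member of $\mathcal F_v$. Then $G(x)$ is the whole cycle, and the last claim follows. ∎

## B Proof of Theorem 3

We first show that variables can be held fixed. For $U\subseteq V$ and an assignment $z$ to $V\setminus U$, substituting $z$ into the response functions gives a class $\mathcal F^z$ on $U$. Its kernel spaces are the restrictions of the $L_v$. Its local graphs are induced subgraphs of the corresponding original local graphs, so it is one-way if $\mathcal F$ is.

**Lemma 7.** *If $\mathcal F\preceq\mathcal F'$, then $\mathcal F^z\preceq\mathcal F'^z$.*

*Proof.* Fix $k_v\in L_v^+$ for $v\in U$. For $w\notin U$, use positive distributions $c_w$ tending to the point mass at $z_w$. Each resulting product has a factorization in $L'^+$. Along a subsequence its factors converge to kernels $k'_v\in L'_v$ with entries in $[0,1]$. At configurations extending $z$,

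$$\prod_{v\in U}k_v=\prod_{v\in V}k'_v\le\prod_{v\in U}k'_v.$$

Both ends sum to one over $y_U$, so they are equal. In particular, the restrictions of $k'_v$ are positive for $v\in U$, and the product lies in $\mathcal P(\mathcal F'^z)$.

Restriction is a surjective affine map. The restricted tuples $(k_v)_{v\in U}$ therefore fill a nonempty open set, and Lemma 3 completes the proof. ∎

Next we make every coordinate of $x$ rare. For each $s$, choose a distribution $d_s$ whose support is exactly $\mathcal X_s\setminus\{x_s\}$. Put $c_s^\epsilon=\epsilon\mathbf 1_{x_s}+(1-\epsilon)d_s$, and define

$$W_s=\{\mathbf 1_{[s]}\beta+\gamma/d_s:\ \beta,\gamma\in A_s,\ \gamma=0\text{ on }[s]\},\qquad T=\sum_sW_s,$$

where $\gamma/d_s$ is taken to be zero on $[s]$.

The space $W_s$ contains $\mathbf 1_{[s]}$ and is closed under multiplication by it. Every $\eta\in W_s$ has $d_s$-average zero on each $s$-line. It also agrees on $[s]$ with a member of $A_s$, which has two consequences for $t\ne s$.

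> (E1) If $t\to s\notin G(x)$, then $\eta$ is constant on the $t$-line through $x$.
>
> (E2) If $\eta$ is supported on $[t]$ and $\eta(y)\ne0$ for some $y\in[s]$, then $t\to s\in G(y)$.

**Lemma 8.** *In a one-way class, the sum defining $T$ is direct. If $\eta\in T$ is supported on $[S]$, then so is each component $\eta_s$.*

*Proof.* Write $\eta=\sum_s\eta_s$ with $\eta_s=\mathbf 1_{[s]}\beta_s+\gamma_s/d_s$. Let $Y_Z$ be the set of configurations that agree with $x$ exactly on $Z$. We claim that if $\eta$ vanishes on $Y_{Z'}$ for every $Z'\subseteq Z$, then so does each $\eta_s$.

By induction on $|Z|$, assume that each $\eta_s$ vanishes on $Y_{Z'}$ for $Z'\subsetneq Z$. We show that the $\eta_s$ are pairwise orthogonal on $Y_Z$ for the positive weights $\prod_{r\notin Z}d_r(y_r)$. Take $s\ne t$, and fix all other coordinates as in a point of $Y_Z$.

- Suppose $s,t\notin Z$. The product $\gamma_s\gamma_t$ vanishes when $y_s=x_s$ or $y_t=x_t$. The weighted sum of $\eta_s\eta_t$ is therefore a multiple of $\sum_{y_s,y_t}\gamma_s\gamma_t$, which is zero by Lemma 1.
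- Suppose $s\in Z$ and $t\notin Z$. The function $\gamma_t$ vanishes when $y_t=x_t$. By induction it also vanishes when $y_s\ne x_s$ and $y_t\ne x_t$. The weighted sum is therefore a multiple of $\sum_{y_s,y_t}\beta_s\gamma_t=0$.
- Suppose $s,t\in Z$, and let $y\in Y_Z$. By induction, $\beta_s$ vanishes at the other points of the $t$-line through $y$. So $\eta_s(y)\ne0$ implies $t\to s\in G(y)$. The same holds with $s,t$ exchanged. Since the class is one-way, $\eta_s(y)\eta_t(y)=0$.

Orthogonal functions with zero sum are all zero, which proves the claim. Taking $Z=V$ gives directness. Taking all $Z\not\supseteq S$ gives the statement about supports. ∎

**Lemma 9.** *For equivalent one-way classes, $T=T'$. Moreover, for all $\xi,\zeta\in W_v$,*

$$\xi\zeta-\sum_s\xi'_s\zeta'_s\in T.\tag{4}$$

*Proof.* Let $N_s=\{\gamma\in A_s:\gamma=0\text{ on }[s]\}$, and choose a complement $B_s$ in $A_s$. On $\bigoplus_s(B_s\oplus N_s)$, define

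$$J^\epsilon\big((\beta_s,\gamma_s)_s\big)=\sum_s\frac{\epsilon\beta_s+\gamma_s}{c_s^\epsilon}.$$

Its image is $T_{c^\epsilon}$. As $\epsilon\to0$, the $s$-th summand tends to $\mathbf 1_{[s]}\beta_s+\gamma_s/d_s$. The limiting map has image $T$, and it is injective by Lemma 8.

It follows that every member of $T$ is a limit of members of $T_{c^\epsilon}$. By injectivity, any convergent family $\eta^\epsilon\in T_{c^\epsilon}$ has convergent preimages. Its limit therefore lies in $T$, and its components converge to those of the limit.

The same holds for $\mathcal F'$. Now pass to the limit in $T_{c^\epsilon}=T'_{c^\epsilon}$ and in (2). ∎

Call a vertex a *head* of a graph if all other vertices are its parents. An oriented graph has at most one head. In the next two lemmas, $\mathcal F$ and $\mathcal F'$ are equivalent one-way classes.

**Lemma 10.** *Let $V=\{u,v,w\}$. If $v$ is the head of $G(x)$ and $v\to u\in G'(x)$, then $G'(x)$ has a head.*

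*Proof.* Suppose not, so that $w\to u\notin G'(x)$. Let $\ell=[\{u,v\}]$, the $w$-line through $x$.

Applying Lemma 5 in both directions gives $\beta\in A_v$ supported on $[u]$ and $\alpha\in A'_u$ supported on $[v]$, with $\beta(x)=\alpha(x)=1$. Since $\alpha$ is constant on $\ell$, we have $v\to u\in G'(y)$ for every $y\in\ell$.

Let $\eta\in T$ be supported on $\ell$. By Lemma 8, so are its components. They satisfy:

- $\eta'_v=0$, since otherwise (E2) gives a two-cycle in $G'(y)$ for some $y\in\ell$.
- $\eta'_u$ is constant on $\ell$, by (E1).
- $\eta'_w(x)=0$, since otherwise (E2) makes $w$ a head of $G'(x)$.

Since $\eta'_w$ has $d_w$-average zero,

$$\eta(x)=\eta'_u(x)=\sum_{y\in\ell}d_w(y_w)\eta(y).\tag{5}$$

Consequently, a fixed function that is supported on $\ell$ and lies in $T$ for every choice of $d_w$ must be constant on $\ell$.

This applies to $\xi=\mathbf 1_{[v]}\beta\in W_v$, so $\xi=\mathbf 1_\ell$. By (5), $\xi'_u=\mathbf 1_\ell$, and hence $\xi'_v=\xi'_w=0$.

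Since $w\to v\in G(x)$, some $\tilde\beta\in A_v$ is nonconstant on $\ell$. Put $\zeta=\mathbf 1_{[v]}\tilde\beta$. By (4), $\mathbf 1_\ell(\zeta-\zeta'_u)\in T$. But $\zeta'_u$ is constant on $\ell$ by (E1), and $\mathbf 1_\ell\in T$. Thus $\mathbf 1_\ell\tilde\beta\in T$ for every $d_w$, a contradiction. ∎

**Lemma 11.** *If $v$ is the head of $G(x)$ and $v\to t\in G'(x)$ for all $t\ne v$, then $G'(x)$ has a head.*

*Proof.* Fix the distributions $d_s$. Call $S\subseteq V$ *marked* if $T$ contains a function supported on $[S]$ and nonzero at $x$. The set $\{v\}$ is marked. Let $S$ be a maximal marked set containing $v$.

Suppose $\eta\in T$ is supported on $[S]$ and $\eta_r(x)\ne0$. By Lemma 8, the function $\mathbf 1_{[r]}\eta_r$ marks $S\cup\{r\}$, so $r\in S$. By (E2), $r$ is the head of the subgraph of $G(x)$ induced on $S$. The same argument applies to the components $\eta'_r$ and the graph $G'(x)$.

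In $G(x)$ this head is $v$. Taking the $v$-component of a function that marks $S$ and rescaling, we obtain $\xi\in W_v$ supported on $[S]$ with $\xi(x)=1$. It follows that the subgraph of $G'(x)$ on $S$ has a head $s$, that $\xi'_s(x)=1$, and that all other $\xi'_r(x)$ vanish.

Let $t\notin S$. Lemma 5 gives $\beta\in A_v$ supported on $[t]$ with $\beta(x)=1$. Put $\zeta=\mathbf 1_{[v]}\beta$. By Lemma 8, the function in (4) is supported on $[S\cup\{t\}]$. By maximality it vanishes at $x$, so $\zeta'_s(x)=1$.

Since $\zeta'_s$ is supported on $[t]$, (E2) gives $t\to s\in G'(x)$. This holds for every $t\notin S$, so $s$ is a head of $G'(x)$. ∎

**Lemma 12.** *Let $\mathcal F\preceq\mathcal F'$. Suppose there are no $w,y$ with $w\to v\in G(y)$ and $v\to w\in G'(y)$. Then $L_v\subseteq L'_v$.*

*Proof.* Apply Lemma 4 with $c$ uniform, so that $A_s/c_s=A_s$. Let $\xi\in A_v$ and $w\ne v$, and fix the variables outside $\{v,w\}$.

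If $\xi$ varied along a $w$-line and $\xi'_w$ varied along a $v$-line in this plane, their intersection would violate the hypothesis. So on this plane either $\xi$ depends only on $y_v$, or $\xi'_w$ depends only on $y_w$. In both cases $\sum_{y_v,y_w}\xi\,\xi'_w=0$, by Lemma 1 with $|U|=1$.

Hence $\|\xi'_w\|^2=\langle\xi,\xi'_w\rangle=0$ for all $w\ne v$, and $\xi\in A'_v$. Both $L_v$ and $L'_v$ contain the uniform kernel, so the inclusion follows. ∎

*Proof of Theorem 3.* As in Theorem 1, genericity gives $\mathcal F\preceq\mathcal F'$ and $\mathcal F'\preceq\mathcal F$. Parts (a) and (b) use genericity only through this equivalence.

(a) Fix $x$. By Lemma 5, $G(x)$ and $G'(x)$ have the same adjacencies. By Theorem 2 and symmetry, it suffices to show that each remaining feature of $G(x)$ occurs in $G'(x)$. Lemma 7 lets us apply Lemmas 10 and 11 to induced subgraphs.

*V-structures.* Suppose $u\to v\leftarrow w$ is a v-structure and $u\to v$ is reversed in $G'(x)$. By Lemma 10, the triple has a head in $G'(x)$. It cannot be $u$ or $w$, which are nonadjacent. It cannot be $v$, since $v\to u$. This is a contradiction.

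*Chordless cycles.* By Lemmas 5 and 6, not all edges of the cycle are reversed. If some are, there are consecutive edges $w\to u\to v$ with the first kept and the second reversed. Then $u$ is the head of this triple in $G'(x)$. Lemma 10, with the classes exchanged, gives the triple a head in $G(x)$. This is impossible, since each vertex has only one parent within a chordless cycle.

*Capped triangles.* Let $v$ cap a directed triangle. The triangle itself is preserved. If some but not all edges into $v$ are reversed, there is a triangle edge $r\to s$ with $v\to r$ and $s\to v$ in $G'(x)$. This gives $G'(x)$ a directed triangle that $G(x)$ lacks, which we have excluded. If all three are reversed, the four vertices have no head in $G'(x)$, contradicting Lemma 11.

(b) The classes are one-way and agree on the edges at $v$, so Lemma 12 applies in both directions. Thus $L_v=L'_v$, and Lemma 2 gives

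$$k_v=\hat k_v(p)=\hat k'_v(p)=k'_v.$$

If no $G(x)$ has a covered edge, part (a) gives $G(x)=G'(x)$ for every $x$. All mechanisms then agree, and so do all interventional distributions, by (1).

(c) Let $u\to v$ be covered in $G$, and put $P=\mathrm{pa}_G(u)$. Give $u$ and $v$ single bits $a_u$ and $a_v$. Give every other variable $w$ two bits $(a_w,b_w)$.

For $w\in\{u,v\}$, let $\mathcal F_w$ consist of all Boolean functions of $a_{\mathrm{pa}(w)}$. For other $w$, let it consist of all pairs of a constant bit and a Boolean function of $a_{\mathrm{pa}(w)}$. These sets contain the constants. The equations are solved uniquely in the following order: the bits $a_w$ for $w\ne u,v$, then $a_u$, then $a_v$, then the bits $b_w$. So $\mathcal F$ is a class, and all its local graphs equal $G$. Define $\mathcal F'$ from $H$ in the same way.

For $w\ne u,v$ we have $L_w=L'_w$. In both classes, $k_uk_v$ ranges over all positive kernels for $(a_u,a_v)$ given $a_P$. Hence the classes are equivalent.

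Every member of $L_w'^{+}$ is the mechanism of a full-support distribution on $\mathcal F'_w$. To see this, draw the constant bit, if there is one, and then draw the entries of the truth table independently with the required conditional probabilities. The distribution of any generic model in $\mathcal F$ is therefore that of a full-support model in $\mathcal F'$. The latter is generic because $\mathcal P(\mathcal F')=\mathcal P(\mathcal F)$. ∎

## C Proof of Theorem 4

Let $p$ be the true distribution and $\hat p_n$ the empirical one. Up to a term common to all classes,

$$\mathrm{BIC}(\mathcal F')=-n\inf_{q\in\mathcal P(\mathcal F')}\mathrm{KL}(\hat p_n\|q)-\frac{\dim L'}2\log n.$$

Every point in the closure of $\mathcal P(\mathcal F')$ is a product of nonnegative kernels in $L'$. If the product is positive, so are its factors. Hence, if $p\notin\mathcal P(\mathcal F')$, then $p$ is at positive distance from that set. By Pinsker's inequality and the law of large numbers, the first term is then eventually at most $-\kappa n$ for some $\kappa>0$.

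If $p\in\mathcal P(\mathcal F')$, the first term lies between $-n\,\mathrm{KL}(\hat p_n\|p)$ and zero, so it is bounded in probability. There are finitely many classes. With probability tending to one, every maximizer therefore satisfies $p\in\mathcal P(\mathcal F')$ and $\dim L'\le\dim L$. Genericity gives $\mathcal F\preceq\mathcal F'$.

Consider the analytic maps

$$\Phi=\hat k'\circ\Pi:L^+\to L'^+,\qquad \Psi=\hat k\circ\Pi:L'^+\to L^+.$$

By Lemma 2, $\Pi\circ\Phi=\Pi$ and $\Psi\circ\Phi$ is the identity. The derivative of $\Phi$ is thus injective, and it is invertible because $\dim L'\le\dim L$. So $\Phi(L^+)$ is a nonempty open subset of $L'^+$ whose products lie in $\mathcal P(\mathcal F)$. Lemma 3 gives $\mathcal F'\preceq\mathcal F$, and the classes are equivalent.

For one-way classes, the proof of Theorem 3(a) now applies. If no true local graph has a covered edge, the proof of Theorem 3(b) gives $L'=L$. Once $\hat p_n$ is positive, the fitted mechanisms are $\hat k(\hat p_n)$. By Lemma 2 these converge to the true mechanisms $\hat k(p)$, and (1) gives the claim about interventions. ∎
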